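\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\hN}{\widehat{\mathcal N}}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

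\begin{document}

\title{A short proof of the solvability of stochastic Riccati equations
with a jump and regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}.
In this paper, we give a short proof of the theorem of Hu, Shi and Xu on the
stochastic Riccati equations (SREs) of a linear-quadratic control problem with
a scalar state, bounded random coefficients and regime switching on a horizon
$[0,T\wedge\tau]$. The jump time $\tau$ has a bounded intensity and satisfies
the immersion hypothesis. In their standard case and their two singular cases,
the theorem provides a unique nonnegative (in the first singular case, uniformly
positive) solution to a system of SREs in the Brownian filtration, and from it
a solution to the system with jumps. We treat the three cases by one argument.
Each equation is solved by dividing an adjoint process by an optimal state, and
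a supermartingale estimate shows that the coupling between the regimes is a
contraction. The only result on backward equations that we quote is the
solvability of a linear equation with bounded coefficients. The same estimate
gives the optimal feedback control in all three cases.

\section{Introduction}

Riccati equations have been the main tool of stochastic linear-quadratic (LQ)
control since Wonham \cite{Wo}. When the coefficients are random, as in Bismut
\cite{Bi}, they are nonlinear backward stochastic differential equations
(BSDEs), known as stochastic Riccati equations (SREs). Kohlmann and Tang
\cite{KT} solved the scalar SRE by approximating its generator. Tang \cite{Ta}
solved the matrix SRE with a uniformly positive control weight by means of the
Hamiltonian system. For indefinite weights, see Du \cite{Du} and Sun, Xiong and
Yong \cite{SXY}.

Hu, Shi and Xu \cite{HSX} considered a scalar state that is modulated by a
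Markov chain, and that jumps and stops at a random time $\tau$. Following
Kharroubi, Lim and Ngoupeyou \cite{KLN}, they reduced the resulting system of
SREs with jumps to a system in the Brownian filtration. Their main theorem solves
these systems, for bounded coefficients, in one standard and two singular cases.
The existence proof uses Lipschitz approximations, a multidimensional comparison
theorem and Kobylanski's theorems on quadratic BSDEs \cite{Ko}. The first
singular case needs a further chain of truncated equations. For uniqueness they
refer to \cite{HSX0}, where the argument rests on BMO martingales, a logarithmic
transformation, a change of measure and the John--Nirenberg inequality.

Several related systems have been studied since. Shi and Xu \cite{SX} treat cone
constraints and Poisson jumps. They truncate the control rather than regularize
the generator, and again use comparison, a passage to the limit and a
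logarithmic transformation. Chen and Luo \cite{CL} solve a matrix-valued system
by a monotone Picard iteration in BMO spaces. Wen, Li, Xiong and Zhang
\cite{WLXZ} treat regime switching under uniform convexity of the cost. For a
single regime, Huang, Shao, Wang and Zhang \cite{HSWZ} obtain a contracting
iteration, each step of which is a quadratic BSDE.

The contribution of this paper is a proof of the theorem of \cite{HSX}, under
its original assumptions, that needs no approximation of the generator, no
comparison theorem, no theory of quadratic BSDEs and no BMO martingales. It has
three steps.
\begin{enumerate}
\item The reduced running cost is nonnegative. This gives an explicit
deterministic subsolution, common to all regimes (Lemma \ref{sub}). The three
cases differ only in the choice of one real number.
\item With the other regimes frozen, each equation is solved by $Y/X$, where $X$
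is an optimal state and $Y$ is its adjoint process (Lemma \ref{one}).
\item The subsolution and the closed-loop state form a supermartingale. This
gives a Lipschitz estimate in the uniform norm with respect to the frozen term
(Lemma \ref{stab}). Existence and uniqueness for the system both follow from it.
\end{enumerate}

These steps owe much to earlier work. The quotient $Y/X$ and the stopping
argument that keeps $X$ away from zero are due to Tang \cite{Ta}, and Du
\cite{Du} combined them with subsolutions. Lemma \ref{one} is the scalar form of
their argument, which we prove in full. Subsolutions also underlie the equivalent
cost functionals of Yu \cite{Yu} and Huang and Yu \cite{HY}, and a negative
exponential barrier appears in \cite{HSWZ}. Completing squares and freezing a
coupling term are classical devices; a contraction is used for a linear system in
\cite{HSX0}. The pasting at $\tau$ comes from \cite{KLN,HSX}. What we add is the
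common construction in step 1 and the estimate in step 3, which reduce the coupled
system to Banach's fixed point theorem. We do not treat the control constraints
or matrix states allowed in some of the papers above.

The paper is arranged as follows. Section 2 describes the model. Section 3 proves
the main theorem, that is, Theorems 3.4--3.6 and 3.8 of \cite{HSX}. Section 4
derives the optimal control, which is Theorem 4.1 there. The appendix records an
elementary fact about the terminal weight.

\section{Problem formulation}

We work in the setting of \cite{HSX}. A complete probability space carries an
$n$-dimensional Brownian motion $W$ with augmented filtration
$\FF=(\mathcal F_t)$, a random time $\tau$, and a Markov chain $\alpha$
independent of $(W,\tau)$. The chain takes values in $\cM=\{1,\dots,\ell\}$ and
has generator $(q_{ij})$. We put $\bar q=\max_i|q_{ii}|$, so that
$\sum_{j\ne i}q_{ij}\le\bar q$. Let $\GG$ be the right-continuous progressive
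enlargement of $\FF$ by $\tau$, and let $\HH$ be generated by $\GG$ and $\alpha$.

Fix $T>0$. We write $L^2_\FF$ and $L^\infty_\FF$ for the square integrable and
the essentially bounded $\FF$-predictable processes on $[0,T]$, and
$S^\infty_\FF$ for the bounded c\`adl\`ag adapted ones; similarly for the other
filtrations. A prime denotes transposition, $\E_t=\E[\,\cdot\,|\mathcal F_t]$,
and $\|\cdot\|$ is the norm of $L^\infty(\Omega)$. Relations involving
coefficient processes hold $dt\otimes d\PP$-a.e. The letter $c$ stands for a
positive constant that may change at each occurrence.

\begin{assumption}\label{immersion}
$\FF$ is immersed in $\GG$: all $\FF$-martingales are $\GG$-martingales.
\end{assumption}

\begin{assumption}\label{intensity}
Let $N_t=\one_{\tau\le t}$. There is a bounded $\FF$-predictable $\lambda\ge0$
such that, with $\lambda^\GG_t=\lambda_t\one_{t\le\tau}$, the process
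$M_t=N_t-\int_0^t\lambda^\GG_sds$ is a $\GG$-martingale starting from $0$.
\end{assumption}

The LQ problem is to minimize
\begin{equation}\label{LQ}
J(x,i_0,u)=\E\Big[\int_0^{T\wedge\tau}\big(Q^{\alpha_t}_tX_t^2
+u_t'R^{\alpha_t}_tu_t\big)dt+G^{\alpha_{T\wedge\tau}}X^2_{T\wedge\tau}\Big]
\end{equation}
over $u\in\mathcal U:=L^2_\HH(0,T\wedge\tau;\R^m)$. The real-valued state solves
\begin{equation}\label{state}
dX=(A^\alpha X_-+u'B^\alpha)dt+(C^\alpha X_-+D^\alpha u)'dW
+(E^\alpha X_-+u'F^\alpha)dM,\qquad X_0=x,\quad\alpha_0=i_0 .
\end{equation}

\begin{assumption}\label{bounded}
For each $i\in\cM$, the following processes belong to $L^\infty_\FF$:
$A^i,E^i,Q^i$ with values in $\R$; $B^i,F^i$ in $\R^m$; $C^i$ in $\R^n$; $D^i$
in $\R^{n\times m}$; and $R^i$ in the symmetric $m\times m$ matrices. The
terminal weight
\[
G^i=G^{b,i}\one_{T<\tau}+G^{a,i}_\tau\one_{\tau\le T}
\]
is bounded, where $G^{b,i}$ is bounded and $\mathcal F_T$-measurable and
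$G^{a,i}\in L^\infty_\FF$.
\end{assumption}

Assumptions \ref{immersion}--\ref{bounded} hold throughout. So does one of the
next three, with a constant $\delta>0$ and for all $i\in\cM$.

\begin{assumption}[Standard Case]\label{std}
$Q^i\ge0$, $R^i\ge\delta I_m$ and $G^i\ge0$.
\end{assumption}

\begin{assumption}[Singular Case I]\label{sI}
$Q^i\ge0$, $R^i\ge0$, $G^i\ge\delta$ and $(D^i)'D^i\ge\delta I_m$.
\end{assumption}

\begin{assumption}[Singular Case II]\label{sII}
$m=1$, $Q^i\ge0$, $R^i\ge0$, $G^{b,i}\ge0$, $G^{a,i}\ge\delta$ and
$\lambda(F^i)^2\ge\delta$.
\end{assumption}

A lower bound on $G^i$ passes to its two parts (Lemma \ref{A1}). Thus
$G^{b,i}\ge0$ and $\lambda G^{a,i}\ge0$ in every case, and $G^{b,i}\ge\delta$ in
Singular Case I.

We say that a process $V$ has \emph{drift} $b$ if $V-\int_0^\cdot b\,dt$ is a
local martingale. Besides It\^o's calculus, we use the following standard facts.
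\begin{itemize}
\item A linear SDE with bounded coefficients and square integrable inputs has a
unique solution $X$, and $\E\sup_tX_t^2<\infty$.
\item In the filtration $\FF$, a linear BSDE with bounded coefficients and square
integrable data has a solution $(Y,Z)$ with $\E\sup_tY_t^2<\infty$ and
$Z\in L^2_\FF$; see \cite{PaPe}.
\item A nonnegative local supermartingale with integrable initial value is a
supermartingale. A local (sub)martingale whose absolute value is dominated by an
integrable random variable is a (sub)martingale.
\end{itemize}

\section{Solvability of stochastic Riccati equations}

We often omit the time and the index $i$ from the coefficients. The system of
SREs with jumps is
\begin{equation}\label{P}
\begin{cases}
\displaystyle P^i_t=G^i+\int_{t\wedge\tau}^{T\wedge\tau}
\Big[g^i(P^i_{s-},\Lambda^i_s,U^i_s)+\sum_jq_{ij}P^j_{s-}\Big]ds
-\int_{t\wedge\tau}^{T\wedge\tau}(\Lambda^i_s)'dW_s
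-\int_{t\wedge\tau}^{T\wedge\tau}U^i_sdM_s,\\[2mm]
\cR^i(P^i_{s-},U^i_s)>0,\qquad s\le T\wedge\tau,\ i\in\cM,
\end{cases}
\end{equation}
where
\begin{align*}
g^i(P,\Lambda,U)&=(2A+|C|^2)P+2C'\Lambda+\lambda^\GG E^2(P+U)+2\lambda^\GG EU+Q
-\cN'\cR^{-1}\cN,\\
\cN^i(P,\Lambda,U)&=P(D'C+B)+D'\Lambda+\lambda^\GG E(P+U)F+\lambda^\GG UF,\\
\cR^i(P,U)&=R+PD'D+\lambda^\GG(P+U)FF'.
\end{align*}
To write down its Brownian counterpart, set
\begin{gather*}
\wt A=A-\lambda E-\tfrac12\lambda,\qquad \wt B=B-\lambda F,\\
\wt Q=Q+\lambda G^a(1+E)^2,\qquad S=\lambda G^a(1+E)F,\qquad
\wt R=R+\lambda G^aFF'.
\end{gather*}
The system without jumps is
\begin{equation}\label{PBM}
\begin{cases}
\displaystyle dP^{b,i}=-\Big[f^i(P^{b,i},\Lambda^{b,i})+\sum_jq_{ij}P^{b,j}\Big]dt
+(\Lambda^{b,i})'dW,\qquad t\in[0,T],\\
P^{b,i}_T=G^{b,i},\qquad \hR^i(P^{b,i})>0,\qquad i\in\cM,
\end{cases}
\end{equation}
where
\begin{gather*}
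f^i(P,\Lambda)=(2\wt A+|C|^2)P+2C'\Lambda+\wt Q-\hN'\hR^{-1}\hN,\\
\hN^i(P,\Lambda)=P(D'C+\wt B)+D'\Lambda+S,\qquad \hR^i(P)=\wt R+PD'D.
\end{gather*}
Substitution shows that
\begin{equation}\label{link}
\cN=\hN,\quad \cR=\hR,\quad g+\lambda U=f
\qquad\text{whenever $t\le\tau$ and $\lambda(P+U)=\lambda G^a$.}
\end{equation}

\begin{definition}
Solutions of \eqref{P} are required to have each $(P^i,\Lambda^i,U^i)$ in
$S^\infty_\GG\times L^2_\GG\times L^\infty_\GG$. Solutions of \eqref{PBM}, and of
\eqref{frozen} below, are required to have each pair in
$L^\infty_\FF\times L^2_\FF$, and we take the continuous version of the first
component. A solution is \emph{nonnegative} if its first components are
nonnegative, and \emph{uniformly positive} if they are bounded below by a
positive constant. A nonnegative solution of \eqref{P} is \emph{positive} if all
$P^i_-+U^i$ are bounded below by a positive constant.\footnote{The definition in
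\cite{HSX} is written with $P^i+U^i$, which differs from $P^i_-+U^i$ only at
$t=\tau$. The proofs there use the left limit.}
\end{definition}

Our argument is expressed through two quadratic forms in
$(x,u)\in\R\times\R^m$:
\begin{align*}
\Gamma^i(x,u)&=2x(\wt Ax+\wt B'u)+|Cx+Du|^2,\\
\cL^i(x,u)&=\wt Qx^2+2xS'u+u'\wt Ru
=Qx^2+u'Ru+\lambda G^a\big((1+E)x+F'u\big)^2 .
\end{align*}
The last expression shows that $\cL^i\ge0$. If $\hR(P)>0$, put
$\Theta=-\hR(P)^{-1}\hN(P,\Lambda)$. Completing the square gives
\begin{equation}\label{square}
P\,\Gamma(x,u)+2x\Lambda'(Cx+Du)+\cL(x,u)
=f(P,\Lambda)x^2+(u-\Theta x)'\hR(P)(u-\Theta x).
\end{equation}

We begin with the subsolution.

\begin{lemma}\label{sub}
There are a constant $c_0>0$ and a deterministic $\varphi\in C^1[0,T]$, with
$0<\varphi\le\delta$ in Singular Case I and $\varphi<0$ in the other two cases,
such that for every $\theta\in(0,1]$ the function $\psi=\theta\varphi$ satisfies
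\begin{equation}\label{subineq}
(\dot\psi-\bar q|\psi|)x^2+\psi\,\Gamma^i(x,u)+\cL^i(x,u)\ge\theta c_0|u|^2
\qquad\text{for all }x,u,i.
\end{equation}
\end{lemma}
\pf
Choose $\varepsilon\ne0$ so that the matrices $\wt R+\varepsilon D'D$ are
uniformly positive definite. In Singular Case I take $\varepsilon=\delta$. In the
other cases $\wt R\ge\min(\delta,\delta^2)I_m$, and we take $\varepsilon<0$ close
to $0$. These matrices give the part of $\varepsilon\Gamma+\cL$ that is quadratic
in $u$, and all other coefficients are bounded. By Young's inequality there are
$k,c>0$ with
\[
kx^2+\varepsilon\Gamma^i(x,u)+\cL^i(x,u)\ge c|u|^2 .
\]
Put $\rho(t)=\exp\big((k+\bar q|\varepsilon|)(t/\varepsilon-T/|\varepsilon|)\big)
\in(0,1]$ and $\varphi=\varepsilon\rho$. Then
$\dot\psi-\bar q|\psi|=\theta\rho k$. Since $\cL^i\ge\theta\rho\cL^i$, the left
side of \eqref{subineq} is at least
$\theta\rho(kx^2+\varepsilon\Gamma^i+\cL^i)$. Take $c_0=c\min\rho$.
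\eof

From now on the cases need not be distinguished. We always have
$\varphi(T)\le G^{b,i}$. The condition
\begin{equation}\label{class}
P\ge\theta\varphi^+\quad\text{for some constant }\theta\in(0,1]
\end{equation}
means that $P$ is uniformly positive in Singular Case I, and that it is
nonnegative in the other two cases. Under this condition, \eqref{subineq} with
$x=0$ gives $\hR(P)\ge\hR(\theta\varphi)\ge\theta c_0I_m$. Hence, for bounded $P$
satisfying \eqref{class},
\begin{equation}\label{growth}
\hR(P)>0,\qquad|\Theta|\le c(1+|\Lambda|),\qquad f(P,\Lambda)\le c(1+|\Lambda|).
\end{equation}

We now fix $i$ and replace $\sum_{j\ne i}q_{ij}P^{b,j}$ in \eqref{PBM} by a given
nonnegative $r\in L^\infty_\FF$:
\begin{equation}\label{frozen}
dP=-\big[f(P,\Lambda)+q_{ii}P+r\big]dt+\Lambda'dW,\qquad P_T=G^b .
\end{equation}
With this equation we associate the state equation
\begin{equation}\label{aux}
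dX=(\bar AX+\wt B'u)dt+(CX+Du)'dW,\qquad X_0=1,\qquad
\text{where }\bar A=\wt A+\tfrac12q_{ii}.
\end{equation}
The drift of $X^2$ is $\Gamma(X,u)+q_{ii}X^2$. So \eqref{subineq} shows that, for
$\theta\in(0,1]$,
\begin{equation}\label{driftsub}
\text{the drift of $\theta\varphi X^2$ is at least }\ \theta c_0|u|^2-\cL(X,u).
\end{equation}

The next proof follows the method of Tang \cite{Ta} and Du \cite{Du}.

\begin{lemma}\label{one}
There is a constant $c_1>0$, independent of $i$ and $r$, such that \eqref{frozen}
has a solution with
\begin{equation}\label{bounds}
\varphi^+(t)\le P_t\le c_1\Big(1+\int_t^T\|r_s\|ds\Big),\qquad t\in[0,T].
\end{equation}
\end{lemma}
\pf
\emph{Step 1: an optimal control.}
For $u\in L^2_\FF$ and $X$ given by \eqref{aux}, let
\[
J_t(u)=\E_t\Big[G^bX_T^2+\int_t^T\big(\cL(X,u)+rX^2\big)ds\Big]\ge0 .
\]
By \eqref{driftsub} and $\varphi(T)\le G^b$,
\[
J_t(u)\ge\varphi(t)X_t^2+c_0\,\E_t\int_t^T|u|^2ds .
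\]
Thus $J_0$ is a coercive, continuous, convex function on the Hilbert space
$L^2_\FF$, and it attains its minimum. Let $u$ be a minimizer and $X$ its state.

For each $t$ we have $J_t(u)\le J_t(u\one_{[0,t]})$ a.s. Otherwise, switching the
control off after time $t$ on the $\mathcal F_t$-event where this fails would
decrease $J_0$. The state $X^0$ of $u\one_{[0,t]}$ satisfies
$\E_t(X^0_s)^2\le cX_t^2$ for $s\ge t$, by Gronwall's inequality. Therefore
\begin{equation}\label{Jbounds}
\varphi^+(t)X_t^2\le J_t(u)\le c_1\Big(1+\int_t^T\|r_s\|ds\Big)X_t^2 .
\end{equation}

\emph{Step 2: the adjoint process.}
Let $(Y,Z)$ solve the linear BSDE
\[
dY=-\big[\bar AY+C'Z+(\wt Q+r)X+S'u\big]dt+Z'dW,\qquad Y_T=G^bX_T .
\]
If $\xi$ follows the dynamics \eqref{aux} with a control $w\in L^2_\FF$, then
$\xi Y$ has drift
\begin{equation}\label{dual}
(\wt BY+D'Z)'w-\big((\wt Q+r)X+S'u\big)\xi .
\end{equation}
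Taking $\xi_0=0$, we find that the derivative of $J_0$ at $u$ in the direction
$w$ is $2\E\int_0^T(\wt BY+D'Z+SX+\wt Ru)'w\,dt$. Hence
\begin{equation}\label{stat}
\wt BY+D'Z+SX+\wt Ru=0 .
\end{equation}
Now take $(\xi,w)=(X,u)$ in \eqref{dual}. By \eqref{stat}, $XY$ has drift
$-\cL(X,u)-rX^2$, so $X_tY_t=J_t(u)$. By continuity, $X_tY_t$ obeys the bounds
\eqref{Jbounds} for all $t$ simultaneously.

\emph{Step 3: the quotient.}
For $k\ge2$ let $\sigma_k=\inf\{t:X_t\le1/k\}\wedge T$. On $[0,\sigma_k]$ define
\[
P=Y/X,\qquad v=u/X,\qquad \Lambda=Z/X-P(C+Dv).
\]
On this interval $P$ satisfies \eqref{bounds}, $\Lambda$ is square integrable,
and It\^o's formula gives $dP=-h\,dt+\Lambda'dW$ for some process $h$. Dividing
\eqref{stat} by $X$ yields $\hN(P,\Lambda)+\hR(P)v=0$, that is, $v=\Theta$. By
\eqref{square}, the drift of $PX^2$ is therefore
\[
\big(f(P,\Lambda)+q_{ii}P-h\big)X^2-\cL(X,u).
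\]
But $PX^2=XY$, whose drift was found in Step 2. So
$h=f(P,\Lambda)+q_{ii}P+r$, as required in \eqref{frozen}.

\emph{Step 4: $X$ does not reach zero.}
The constants in this step do not depend on $k$. By \eqref{bounds} and
\eqref{growth}, $2Ph\le c+\frac12|\Lambda|^2$. It\^o's formula for $P^2$ gives
\[
\E\int_0^{\sigma_k}|\Lambda|^2dt
=\E P_{\sigma_k}^2-P_0^2+\E\int_0^{\sigma_k}2Ph\,dt
\le c+\frac12\E\int_0^{\sigma_k}|\Lambda|^2dt .
\]
Using \eqref{growth} again, $\E\int_0^{\sigma_k}(|\Lambda|^2+|v|^2)dt\le c$. Since
\[
\log X_{\sigma_k}=\int_0^{\sigma_k}\big(\bar A+\wt B'v-\tfrac12|C+Dv|^2\big)dt
+\int_0^{\sigma_k}(C+Dv)'dW,
\]
we get $\E|\log X_{\sigma_k}|\le c$, and so
$\PP(\min_{[0,T]}X\le1/k)\le c/\log k$. Almost surely, then, $X>0$ on $[0,T]$ and
$\sigma_k=T$ for large $k$. Thus $(P,\Lambda)$ is defined on $[0,T]$, with
$P_T=G^b$, and $\Lambda\in L^2_\FF$ by monotone convergence.
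\eof

The following estimate handles both the coupling and uniqueness.

\begin{lemma}\label{stab}
Let $(P,\Lambda)$ and $(\bar P,\bar\Lambda)$ solve \eqref{frozen} with nonnegative
inputs $r,\bar r\in L^\infty_\FF$. Suppose that
$\theta\varphi^+\le P,\bar P\le c_2$, where $\theta\in(0,1]$ and $c_2$ are
constants. Then
\[
\|P_t-\bar P_t\|\le\kappa\int_t^T\|r_s-\bar r_s\|ds,\qquad t\in[0,T],
\]
where $\kappa$ depends only on $\varphi$, $\theta$ and $c_2$.
\end{lemma}
\pf
Let $\Theta$ correspond to $(P,\Lambda)$. It belongs to $L^2_\FF$ by
\eqref{growth}. Hence \eqref{aux} with the feedback $u=\Theta X$ is solved by a
stochastic exponential $X>0$. By It\^o's formula and \eqref{square},
\begin{equation}\label{drifts}
\text{drift of }PX^2=-\cL(X,u)-rX^2,\qquad
\text{drift of }\bar PX^2\ge-\cL(X,u)-\bar rX^2 .
\end{equation}
Put $\psi=\theta\varphi/2$. Whatever the sign of $\varphi$, we have
$P-\psi\ge|\psi|>0$. By \eqref{driftsub} and \eqref{drifts},
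\begin{equation}\label{super}
(P_t-\psi(t))X_t^2+\frac{\theta c_0}2\int_0^t|u|^2ds
\end{equation}
is a nonnegative local supermartingale, hence a supermartingale. This has two
consequences. First, $u\in L^2_\FF$, so $\E\sup_tX_t^2<\infty$. Second,
\[
\E_tX_s^2\le\kappa X_t^2\quad\text{for }s\ge t,\qquad
\text{where }\kappa=\frac{c_2+\max|\psi|}{\min|\psi|}.
\]
By \eqref{drifts}, $(\bar P-P)X^2+\int_0^\cdot(\bar r-r)X^2ds$ is a local
submartingale. It is dominated by $c\sup_tX_t^2$, so it is a submartingale. As
$\bar P_T=P_T$,
\[
(\bar P_t-P_t)X_t^2\le\E_t\int_t^T(\bar r_s-r_s)X_s^2ds
\le\kappa X_t^2\int_t^T\|r_s-\bar r_s\|ds .
\]
Divide by $X_t^2$, and then exchange the roles of the two solutions.
\eof

\begin{theorem}\label{main}
Under Assumption \ref{std} or \ref{sII}, the system \eqref{PBM} has exactly one
nonnegative solution. Under Assumption \ref{sI}, it has exactly one uniformly
positive solution.
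\end{theorem}
\pf
Let $K=c_1(1+\bar q)$. Let $\mathcal K$ be the set of continuous $\FF$-adapted
processes $p=(p^i)_{i\in\cM}$ with $0\le p^i_t\le Ke^{K(T-t)}$. It is complete for
each of the norms $|p|_\beta=\max_i\sup_te^{\beta t}\|p^i_t\|$, $\beta>0$. For
$p\in\mathcal K$, let $\Phi^i(p)$ be the process $P$ given by Lemma \ref{one} for
regime $i$ and $r=\sum_{j\ne i}q_{ij}p^j$. It is uniquely determined by Lemma
\ref{stab}. By \eqref{bounds},
\[
\varphi^+(t)\le\Phi^i(p)_t\le c_1\big(1+\bar qe^{K(T-t)}\big)\le Ke^{K(T-t)},
\]
so $\Phi$ maps $\mathcal K$ into itself. Lemma \ref{stab}, with $\theta=1$ and
$c_2=Ke^{KT}$, gives
\[
|\Phi(p)-\Phi(\bar p)|_\beta\le\frac{\kappa\bar q}\beta\,|p-\bar p|_\beta .
\]
For $\beta>\kappa\bar q$ this is a contraction. Its fixed point is bounded below
by $\varphi^+$, so the constraint $\hR>0$ holds by \eqref{growth}. Together with
the integrands from Lemma \ref{one}, it is a solution of \eqref{PBM} of the stated
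kind.

Any two solutions of that kind satisfy \eqref{class} with a common $\theta$ and
have a common upper bound. By Lemma \ref{stab}, the bounded function
$d(t)=\max_i\|P^{b,i}_t-\bar P^{b,i}_t\|$ satisfies $d(t)\le c\int_t^Td(s)ds$.
Hence $d=0$ by Gronwall's inequality. The martingale parts then agree, and so do
their integrands.
\eof

\begin{remark}
If Assumption \ref{sII} holds with $G^{b,i}\ge\delta$, then $\varepsilon=\delta$
may also be used in Lemma \ref{sub}. The proof then shows that the solution is
uniformly positive, which is Remark 3.7 of \cite{HSX}.
\end{remark}

It remains to paste at $\tau$, as in \cite{KLN,HSX}.

\begin{theorem}\label{jump}
Suppose that Assumption \ref{std} (resp.\ \ref{sI}, \ref{sII}) holds, and take
$(P^{b,i},\Lambda^{b,i})_{i\in\cM}$ from Theorem \ref{main}. Then
\[
P^i_t=P^{b,i}_t\one_{t<\tau}+G^{a,i}_\tau\one_{t\ge\tau},\qquad
\Lambda^i_t=\Lambda^{b,i}_t\one_{t\le\tau},\qquad
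U^i_t=(G^{a,i}_t-P^{b,i}_t)\one_{t\le\tau}
\]
define a nonnegative (resp.\ uniformly positive, positive) solution of \eqref{P}.
\end{theorem}
\pf
By Assumption \ref{immersion}, $W$ is a $\GG$-Brownian motion. We have
$P^i_T=G^i$ and
\[
P^i_t=P^{b,i}_{t\wedge\tau}+\int_0^tU^idN
=P^{b,i}_{t\wedge\tau}+\int_0^{t\wedge\tau}\lambda U^ids+\int_0^tU^idM .
\]
For $t\le\tau$ we have $P^i_{t-}=P^{b,i}_t$ and $P^i_{t-}+U^i_t=G^{a,i}_t$.
Inserting \eqref{PBM} in the last display and using \eqref{link} gives \eqref{P},
including its constraint. The process $P^i$ equals $P^{b,i}$ before $\tau$ and
$G^i$ afterwards, so the required integrability and lower bounds are inherited.
In Singular Case II, moreover,
$P^i_{t-}+U^i_t=G^{a,i}_{t\wedge\tau}\ge\delta$.
\eof

\section{Solution to the stochastic LQ problem}

The supermartingale \eqref{super} also shows that the optimal feedback is
admissible. In Singular Case II, Theorem 4.1 of \cite{HSX} assumes in addition
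that $G^i\ge\delta$. This is not needed here.

\begin{theorem}\label{control}
Let $(P^i,\Lambda^i,U^i)_{i\in\cM}$ be any solution of \eqref{P} that is
nonnegative under Assumption \ref{std} or \ref{sII}, or uniformly positive under
Assumption \ref{sI}. Then the feedback
\[
u^*(t,X_{t-},i)=-\cR^i(P^i_{t-},U^i_t)^{-1}\cN^i(P^i_{t-},\Lambda^i_t,U^i_t)X_{t-}
\]
defines an optimal control for \eqref{LQ}, and
$\min_{u\in\mathcal U}J(x,i_0,u)=P^{i_0}_0x^2$.
\end{theorem}
\pf
On $\{\tau\le T\}$, \eqref{P} gives $P^i_{\tau-}+U^i_\tau=G^{a,i}_\tau$. Hence
\[
\E\int_0^T|P^i_-+U^i-G^{a,i}|\lambda^\GG dt=\E\int_0^T|P^i_-+U^i-G^{a,i}|dN=0,
\]
and \eqref{link} applies a.e.\ on $[0,T\wedge\tau]$. So before $\tau$ the pairs
$(P^i,\Lambda^i)$ follow the dynamics in \eqref{PBM}, and the feedback is
$u^*=\Theta^\alpha X_-$ with $\Theta^i$ computed from $(P^i_-,\Lambda^i)$. All
$P^i$ satisfy \eqref{class} with a common $\theta$, so $\Theta^\alpha$ is square
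integrable by \eqref{growth}. The closed-loop equation \eqref{state} is therefore
solved by $x$ times a Dol\'eans-Dade exponential.

Let $(X,u)$ be this closed-loop pair, or any pair with $u\in\mathcal U$, and put
$\chi_t=\one_{t<\tau}$. We compute drifts in $\HH$. By independence, $W$ and $M$
remain martingales, $\alpha$ keeps its generator, and a.s.\ $\alpha$ does not jump
at $\tau$. Before $\tau$,
\[
dX=\big((\wt A^\alpha+\tfrac12\lambda)X+u'\wt B^\alpha\big)dt
+(C^\alpha X+D^\alpha u)'dW .
\]
The jump of $\chi$ has intensity $\lambda$, so $\chi X^2$ has drift
$\chi\Gamma^\alpha(X,u)$. In $P^\alpha$, the compensator of the jumps of $\alpha$
cancels the coupling term. Thus \eqref{square} gives
\begin{equation}\label{verif}
\text{drift of }\chi P^\alpha X^2=\chi\big(\Delta-\cL^\alpha(X,u)\big),\qquad
\Delta:=(u-\Theta^\alpha X)'\hR^\alpha(u-\Theta^\alpha X)\ge0 .
\end{equation}
For the closed-loop pair, $\Delta=0$. With $\psi=\theta\varphi/2$,
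\eqref{subineq} and \eqref{verif} then show that
\[
\chi_t\big(P^{\alpha_t}_t-\psi(t)\big)X_t^2
+\frac{\theta c_0}2\int_0^{t\wedge\tau}|u^*|^2ds
\]
is a nonnegative local supermartingale. Hence $u^*\in\mathcal U$.

Finally, let $u\in\mathcal U$. On $\{\tau\le T\}$, $X_\tau$ is the value at $\tau$
of $(1+E^\alpha)X_-+u'F^\alpha$. Compensating $N$ in the terminal cost therefore
gives the first equality in
\[
J(x,i_0,u)=\E\Big[\chi_TG^{b,\alpha_T}X_T^2+\int_0^{T\wedge\tau}\cL^\alpha(X,u)dt\Big]
=P^{i_0}_0x^2+\E\int_0^{T\wedge\tau}\Delta\,dt .
\]
The second follows from \eqref{verif} by localization. We use
$\E\sup_tX_t^2<\infty$ for the terminal term and monotone convergence for the two
integrals. Since $\Delta\ge0$, with equality for $u^*$, the proof is complete.
\eof

\appendix
\section{Appendix}

\begin{lemma}\label{A1}
Under Assumptions \ref{immersion}--\ref{bounded}, if $G^i\ge\gamma$ a.s.\ for a
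constant $\gamma$, then $G^{b,i}\ge\gamma$ a.s.\ and
$\lambda(G^{a,i}-\gamma)\ge0$ a.e.
\end{lemma}
\pf
The process
$\zeta_t=\one_{t<\tau}\exp(\int_0^t\lambda ds)=1-\int_0^t\zeta_{s-}dM_s$ is a
bounded $\GG$-martingale of finite variation on $[0,T]$. For
$\Omega_0\in\mathcal F_T$, the process $\PP(\Omega_0|\mathcal F_t)$ is a bounded
continuous $\GG$-martingale. Their product is thus a martingale, and
$\E[\one_{\Omega_0}\zeta_T]=\PP(\Omega_0)$. So an event of $\mathcal F_T$ is null
whenever its intersection with $\{\tau>T\}$ is null. This applies to
$\{G^{b,i}<\gamma\}$. It also applies to
$\{\lambda_t>0,\ G^{a,i}_t<\gamma\}$ for a.e.\ $t\le T$, because
\[
\E\int_0^T\one_{G^{a,i}_t<\gamma}\,\lambda_t\one_{t\le\tau}\,dt
=\E\int_0^T\one_{G^{a,i}_t<\gamma}\,dN_t=\PP(\tau\le T,\ G^i<\gamma)=0 .
\]
\eof

\end{document}
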